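# The Price of Confidence in Top-k Queries with Exact Comparisons

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Davidson, Khanna, Milo and Roy showed that, when comparisons are answered correctly, the top $k$ of $n$ elements can be found with probability $1-\delta$ using $n+O(k^2/\delta)$ comparisons. The overhead beyond $n$ does not depend on $n$.

We determine the least such overhead, for algorithms that return the top $k$ as a set and stay within their budget on every run. Let $L=\ln(1/\delta)$ and $\kappa=\sqrt{L/\ln L}$. For all $k\ge2$ and all $\delta$ below an absolute constant, it is

$$\Theta\left(k+L\cdot\frac{\ln(2+k/\kappa)}{\ln(2+\kappa/k)}\right).$$

In particular, finding the top two with probability $1-n^{-2}$ takes $n+\Theta(\log n/\log\log n)$ comparisons. As $k$ passes $\sqrt{\log n/\log\log n}$, the overhead at this confidence rises to order $\log n\log\log n$. Our algorithms assume correct answers. The lower bounds also hold in the noisy models of Davidson et al.

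**Keywords:** crowd sourcing, top-k, selection, randomized algorithms, lower bounds

## 1. INTRODUCTION

Suppose you manage an archive of $n$ undated photos and want the $k$ most recent ones, in any order:

```
SELECT k-most-recent(photo)
FROM archive
```

A crowd worker can tell which of two photos is newer, but every question must be paid for in advance. Nearly every photo has to lose a comparison before it can be dismissed, so you expect to buy about $n$ questions. You will accept a wrong result with probability $\delta$. How many more than $n$ should you buy?

Davidson, Khanna, Milo and Roy [4, Section 4.2 and Appendix A.4] observed that, if the workers make no mistakes, this number can be bounded in terms of $k$ and $\delta$ alone. They proved the bound $O(k^2/\delta)$. They also gave the bound $O(\frac{k^2}{\delta}\log\frac k\delta)$ for workers whose error probability decays exponentially with the difference in rank. No bound independent of $n$ exists for algorithms that must always be right, even in expectation [13].

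We write $g(k,\delta)$ for the least overhead that suffices for every $n$ when answers are correct, and we determine it up to a constant factor. Put

$$\kappa(L)=\sqrt{\frac{L}{\ln L}},\qquad \Psi(k,L)=L\cdot\frac{\ln(2+k/\kappa(L))}{\ln(2+\kappa(L)/k)}.$$

**Contributions.** Let $k\ge2$, let $\delta$ be below an absolute constant, and let $L=\ln(1/\delta)$.

- We prove that $g(k,\delta)=\Omega(k+\Psi(k,L))$ (Theorem 2). The error models of [4] bound the probability of a mistake only from above, so they allow workers who never err. The lower bound therefore holds in those models too, for every error function.

- We give a matching algorithm for correct answers (Theorem 1). Its main ingredient is a tournament that produces very large elements although no participant wins many comparisons.

- For each fixed $a>1$, all large $n$ and all $2\le k\le n/2$, the optimal budget for failure probability $n^{-a}$, with correct answers, is $n+\Theta(k+\Psi(k,\ln n))$ (Corollary 1).

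The formula has a threshold at $k=\kappa(L)$. For any fixed $\epsilon>0$ it gives the following.

| Range of $k\ge 2$ | $g(k,\delta)$ |
|---|---|
| $k\le L^{1/2-\epsilon}$ | $\Theta(L/\ln L)$ |
| $k=\Theta(\sqrt{L/\ln L})$ | $\Theta(L)$ |
| $k\ge L^{1/2+\epsilon}$ | $\Theta(k+L\ln L)$ |

The closing question of [4] asks how small the error can be made under a given budget. For correct answers, fixed $k\ge2$ and large $g$, the first row shows that the best guarantee valid for all $n$ with $n+g$ questions is $\exp(-\Theta(g\log g))$.

**Outline of paper.** Section 2 discusses earlier work and Section 3 fixes the model. Section 4 gives the algorithms and Section 5 the lower bounds. Section 6 lists open questions.

## 2. RELATED WORK

The closest work is [4], which has a journal version [5]. Both build on the study of noisy comparisons by Feige et al. [6]. Our algorithm begins with the random grouping step of [4], which removes the dependence on $n$.

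Deterministic selection is surveyed by Knuth [10]. By the theorem of Schreier and Kislitsyn, the second largest element takes exactly $n-2+\lceil\log_2n\rceil$ comparisons. For fixed $k$, the $k$-th largest takes $n+(k-1)\log_2n+O_k(1)$. The upper bound is due to Hadian and Sobel. Lower bounds appear in [8], and Tang and Sun [12] recently sharpened the dependence on $k$. Running the Hadian–Sobel algorithm after the grouping step of [4] already gives $g(k,\delta)=O(k\log(k/\delta))$. Our results show that this is not optimal even for $k=2$.

For algorithms that are always right, Floyd and Rivest [7] and Cunto and Munro [3] showed that the expected cost is $n+\min(k,n-k)+o(n)$. For fixed $k\ge2$ and large $n$ it is $n+\Theta(k\ln\ln n)$, by results of Matula and of Yao and Yao [13]. High-probability analyses of sampling algorithms, such as Kiwiel's [9], have additive terms polynomial in $n$. To our knowledge, the order of the overhead at a prescribed failure probability was not known even for $k=2$.

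Afshani et al. [1] study how many comparisons involve a single element. They show that if no element may be compared more than $\Delta$ times, then finding the extreme element compares it $\Omega(\log_\Delta n)$ times in expectation. Their algorithms bound the total cost only by $O(n)$. We face a related constraint, but our tournaments may abandon unbeaten elements, which changes the tradeoff.

We borrow the word *factory* from Schönhage, Paterson and Pippenger [11]. Charging each dismissed element to a comparison that rules it out is classical [2, 10]. Appendix A.1 adapts the count of straddling comparisons in [3] to algorithms that may fail.

## 3. PRELIMINARIES

The elements are $x_1>\dots>x_n$, given in an unknown order, and $x_i$ has *rank* $i$. A *question* compares two elements and is answered correctly. The larger element *wins* and the smaller *loses*. An element is *unbeaten* until it first loses. A question is *wasted* if its loser has lost before.

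**Problem definition.** Let $Q(n,k,\delta)$ be the least $q$ such that some randomized algorithm never asks more than $q$ questions and, on every input, returns the set $\{x_1,\dots,x_k\}$ with probability at least $1-\delta$. Define

$$g(k,\delta)=\sup_{n\ge k}\,\bigl(Q(n,k,\delta)-n\bigr).$$

Throughout, $L=\ln(1/\delta)$ exceeds a sufficiently large absolute constant. Changing $L$ by a constant factor changes $\Psi(k,L)$ by at most a constant factor.

**Random inputs.** An algorithm can shuffle its input, so we may analyze it on independent values from any continuous distribution. Conversely, a randomized algorithm with error at most $\delta$ yields, by fixing its random bits, a deterministic one with error at most $\delta$ on a uniformly random order.

**Standard tools.** The $m$ largest of $2m$ elements, and the least of those $m$, can be found with $O(m)$ questions [2]. In a uniformly random sequence, the rank of the $j$-th element among the first $j$ is uniform on $\{1,\dots,j\}$, independently for different $j$. Finally, if $A$ is a sum of independent indicators with mean at most $M$, then $\Pr[A\ge t]\le(eM/t)^t$ for $t\ge M$. Hence, with probability at least $1-\delta$,

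$$A=O\left(M+\frac{L}{\ln(2+L/M)}\right).\tag{1}$$

## 4. TOP-K WITH FEW EXTRA QUESTIONS

**THEOREM 1.** *There are absolute constants $C,\delta_0>0$ such that, for all $n\ge k\ge2$ and $0<\delta\le\delta_0$,*
$$Q(n,k,\delta)\le n+C\,(k+\Psi(k,L)).$$

It suffices to give an algorithm that is correct and within this bound with probability $1-O(\delta)$. We then stop it when the budget runs out and rescale $\delta$. In this section $\kappa=\kappa(L)$.

We will dismiss most elements by one comparison with a large *pivot*. A knockout tournament would supply large elements, but their many victims would have to be examined again. We therefore first produce large elements that have few victims.

### 4.1 Producing Large Elements with Few Wins

A *factory* $F$ draws fresh elements from an unlimited supply with independent uniform values in $[0,1]$. It compares only unbeaten elements, and it returns an unbeaten element whose value has distribution function $t^{w}$. We call $w=w(F)$ its *weight*. Let $c(F)$ be the expected number of draws, and let $\phi(F)=c(F)/w(F)$. A single draw is a factory with $w=\phi=1$.

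We combine factories in two ways.

- *Doubling $F$.* Run $F$ twice and return the larger output. This doubles $w$ and preserves $\phi$.
- *Letting $F$ challenge $F'$.* Run both and compare their outputs. If the output of $F$ wins, return it. Otherwise abandon both and start again.

If the weights are $w$ and $w'$, one attempt at a challenge succeeds with a value at most $t$ with probability
$$\int_0^t wv^{w-1}v^{w'}\,dv=\frac{w}{w+w'}\,t^{w+w'}.$$
So the challenge is a factory of weight $w+w'$. By Wald's identity it makes $(c(F)+c(F'))(w+w')/w$ draws in expectation. Its value of $\phi$ is therefore

$$\phi(F)+c(F')/w(F).\tag{2}$$

The challenger acquires the whole weight of its opponent with a single win.

**LEMMA 4.1.** *Let $0<\eta\le1$, and let $X\ge2$ be an integer. For each integer $0\le s\le X$ there is a factory $F_s$ with $2^s\le w(F_s)<2^{s+1}$ and $\phi(F_s)\le2^{\eta s}$, in which every element wins $O(\eta^{-1}\ln X)$ questions.*

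PROOF. Put $u_0=\lceil\frac2\eta\log_2(4X+4)\rceil$ and $u_{j+1}=\lceil(1+\eta/2)u_j\rceil$. We use induction on $s$. If $s\le u_0$, double a single draw $s$ times.

Otherwise let $d$ be the least index with $u_d\ge s$. Then $d\le X$ and $d=O(\eta^{-1}\ln X)$. Start with a single draw. For $j=d-1,\dots,0$, let the factory built so far challenge $F_{s-u_j}$.

Just before step $j$ the weight is at least $2^{s-u_{j+1}}$. By (2), this step increases $\phi$ by at most
$$2^{(1+\eta)(s-u_j)+1-(s-u_{j+1})}\le2^{\eta s-\eta u_j/2+2}\le\frac{2^{\eta s}}{X+1}.$$
The initial value $\phi=1$ is also at most $2^{\eta s}/(X+1)$. Hence $\phi\le2^{\eta s}$ after all the challenges.

The weight is now at least $2^{s-u_0}$ and at most $1+\sum_{j<d}2^{s-u_j+1}\le2^{s-u_0+2}\le 2^s$. At most $u_0$ doublings bring it into $[2^s,2^{s+1})$. This defines $F_s$.

An element wins at most $d+u_0$ questions within the recursive call that draws it. If that call returns it, it is challenged at most once, and is then either beaten or abandoned. □

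### 4.2 Small Values of k

**The filter.** We use a standard streaming procedure, which holds a *buffer* and a *pivot*. Each arriving element has a *capacity* $m$. Capacities never decrease, and the initial buffer is no larger than the first capacity. The initial pivot is the least element of the buffer, or $-\infty$.

An arrival is compared with the pivot. It is *accepted* into the buffer if it wins and discarded otherwise. When the buffer reaches size $2m$, we keep only its $m$ largest elements and make the least of them the pivot.

Discarded elements are always smaller than the current pivot. An arrival is therefore accepted only if fewer than $2m$ of the elements seen before it are larger. If $A$ arrivals are accepted and the initial buffer has at most $k$ elements, the filter asks at most one question per arrival and $O(A+k)$ further questions.

**Algorithm 1** (for $2\le k\le\kappa$).

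1. Let $N=\lceil k^2/\delta\rceil$. If $n>N$, split the input at random into $N$ groups whose sizes differ by at most one, and keep only the maximum of each. Shuffle the $n'=\min(n,N)$ remaining elements.
2. Let $R=\lceil8L\rceil$ and $b=\lfloor n'/R\rfloor$. If $b<8$, call any $k$ elements the *finalists*. Otherwise put $\eta=1/\kappa$ and $X=\lceil3L\rceil$, and take the largest integer $s$ with $2^{(1+\eta)s+3}\le b$. Run $F_s$ on each of $R$ disjoint blocks of $b$ elements, abandoning any run that exhausts its block. The finalists are the outputs of $k$ completed runs. Fail if there are fewer.
3. The questions of Step 2 form a forest on the $n'$ elements, with each loser a child of its winner. Run the filter with capacity $k$, the finalists as buffer, and their minimum as pivot. The arrivals are all the other roots, in a fresh random order.
4. Let the final buffer be the set of *candidates*. Repeat $k$ times: output the largest candidate and replace it by its children.

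**Analysis.** Put $\mu=L/\kappa=\sqrt{L\ln L}$.

In Step 1, two given elements share a group with probability at most $1/N$. So all of the top $k$ survive with probability at least $1-\delta$. Also $n'\le e^{2L}$, which gives $s\le X$. By Lemma 4.1, every node of the forest has $O(\kappa\ln L)=O(\mu)$ children.

We claim that, with probability $1-O(\delta)$, Step 2 succeeds and at most $K=e^{O(\mu)}$ of the $n'$ elements exceed the first pivot. This is clear if $b<8$. Otherwise $c(F_s)\le b/4$, so the runs complete independently, each with probability at least $3/4$. By Hoeffding's inequality, at least $R/2\ge k$ of them complete, except with probability $e^{-R/8}\le\delta$.

Let $w=w(F_s)$. A run returns a value below $1-2L/w$ with probability at most $\delta^2$, so with probability at least $1-\delta$ no run does. The choice of $s$ gives $n'/w=O(L2^{\eta s})=e^{O(\mu)}$. The number of values above $1-2L/w$ thus has mean at most $e^{O(\mu)}$, and (1) proves the claim.

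In Step 3, only arrivals exceeding the first pivot can be accepted. The $j$-th such arrival is accepted only if it is among the $2k$ largest of the first $j$. So $A$ is at most a sum of independent indicators with mean at most $2k(1+\ln K)=O(kL/\kappa)$. By (1), with probability at least $1-\delta$,
$$A=O\left(\frac{kL}{\kappa}+\frac{L}{\ln(2+\kappa/k)}\right)=O(\Psi(k,L)),$$
where the last step uses $k\le\kappa$.

The final buffer contains the $k$ largest roots. Their trees contain the top $k$ elements, so Step 4 is correct. To implement it, keep one list for the buffer and one for the children of each output element, and maintain the maximum of each list. A round then costs $O(k+\mu)$ questions, and all rounds cost $O(kL/\kappa)=O(\Psi(k,L))$.

Steps 1 and 2, together with one question per arrival, use at most $n$ questions. This proves Theorem 1 for $k\le\kappa$.

### 4.3 Extension to General k

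Let $k>\kappa$. A short random prefix of the input is unlikely to contain many of the top $k$, so the filter can start with a small capacity.

**Our Algorithm.** Shuffle the input. Position $j$ belongs to *phase* $t\in\mathbb Z$ if $e^{-t-1}<kj/n\le e^{-t}$. Put $T=\lceil2L/\lfloor\kappa\rfloor\rceil$ and
$$m_t=\begin{cases}\min\{k,\lceil2L/t\rceil\}&1\le t\le T,\\ \min\{k,\lceil2L+e^{2-t}\rceil\}&-\lceil\ln k\rceil\le t\le0.\end{cases}$$
Note that $2\le m_T\le\kappa$.

Let $j_0=\lfloor ne^{-T}/k\rfloor$. Use Section 4.2 to find the $m_T$ largest of the first $j_0$ elements with $j_0+O(L)$ questions. They form the initial buffer, and their minimum is the pivot. If $j_0<m_T$, use the whole prefix as the buffer, with pivot $-\infty$.

Filter the remaining elements in order, with capacity $m_t$ in phase $t$. Finally, select the $k$ largest elements of the buffer with $O(k)$ questions.

**Analysis.** The first $j$ positions contain $m$ or more of the top $k$ with probability at most $(kj/n)^m/m!$. Suppose $m=m_t<k$ and $kj/n\le e^{-t}$. This probability is then at most $\delta^2$ for $t\ge1$, and at most $\delta^2\exp(-e^{2-t})$ for $t\le0$.

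Apply this to the longest such prefix for each $t$ and take a union bound. With probability $1-O(\delta)$, the initial buffer is correct and every pivot has at least $k-1$ larger elements. None of the top $k$ is then discarded.

The element at position $j$ in phase $t$ is accepted only if it is among the $2m_t$ largest of the first $j$. The sum of $1/j$ over a phase is at most 2. Hence $A$ is at most a sum of independent indicators with mean at most $4\sum_tm_t$. Since $T=O(L/\kappa)$,
$$\sum_{t\ge1}m_t=O\bigl(L\ln(2+k/\kappa)\bigr),\qquad\sum_{t\le0}m_t=O\bigl(k+\min(k,L)\ln k\bigr).$$
If $k\le L^{3/4}$, then $k\ln k=O(L)$. Otherwise $\ln k\le3\ln(k/\kappa)$. In both cases the mean is $O(k+\Psi(k,L))$. Since $\Psi(k,L)\ge L$ here, (1) gives the same bound on $A$ with probability at least $1-\delta$. Theorem 1 follows.

## 5. LOWER BOUNDS

**THEOREM 2.** *There are absolute constants $c,\delta_0>0$ such that, for all $k\ge2$ and $0<\delta\le\delta_0$,*
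$$g(k,\delta)\ge c\,(k+\Psi(k,L)).$$

The two terms come from different input sizes.

**PROPOSITION 5.1.** *There is an absolute constant $c_1>0$ such that, for all large $n$ and $2\le k\le\ln^2n$,*
$$Q(n,k,n^{-3})\ge n-k+c_1\Psi(k,\ln n).$$

**PROPOSITION 5.2.** *For all $k\ge2$, $\;Q(2k,k,10^{-3})\ge2k+k/100-2$.*

To deduce Theorem 2, take $n=\lfloor\delta^{-1/3}\rfloor$. If $k>\ln^2n$, then $\Psi(k,L)=O(k)$ and Proposition 5.2 suffices. Otherwise we have both $g\ge\Omega(\Psi(k,L))-k$ and $g\ge k/100-2$. Add the first inequality to 200 times the second. The additive constant is absorbed because $\Psi(k,L)=\Omega(L/\ln L)$.

A padding argument gives the following form of our results.

**COROLLARY 1.** *Fix $a>1$. For all large $n$ and $2\le k\le n/2$,*
$$Q(n,k,n^{-a})=n+\Theta(k+\Psi(k,\ln n)),$$
*where the constants depend only on $a$.*

Proposition 5.2 and Corollary 1 are proved in the appendix. The rest of this section proves Proposition 5.1. We follow the largest elements in the order in which the algorithm discovers them. A discovery nearly always takes many wins or the help of an already beaten element, and we show that few of the best elements can afford many wins.

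### 5.1 Certified Runs and Closed Sets

A run is *certified* if its output is correct and every element of rank greater than $k$ has lost to an element of rank at least $k$.

**LEMMA 5.1.** *If an algorithm errs with probability at most $\delta$ on a uniformly random order, its run is certified with probability at least $1-n\delta$.*

PROOF. Fix $r>k$. Suppose the output is correct but $x_r$ has lost only to elements of rank less than $k$. Move $x_r$ to rank $k$, keeping the random bits. It passes no element with which it was compared, so the run is unchanged and the output is now wrong. For fixed $r$ this map is injective, so the event has probability at most $\delta$. Sum over $r$ and add the probability of a wrong output. □

From now on, $\ell=\ln n$ is large, $\kappa=\kappa(\ell)$ and $2\le k\le\ell^2$. Fix a deterministic algorithm with budget $n-k+G$ and error at most $n^{-3}$ on a uniformly random order. We must show that $G=\Omega(\Psi(k,\ell))$, so we may assume $G\le\ell^2$.

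A certified run has at most $G$ wasted questions. It also has at most $G$ questions involving $x_1,\dots,x_{k-1}$.

At a given time, a set of elements is *closed* if none of its members has lost to a non-member. It is *heavy* if more than $G$ questions have involved a member.

**LEMMA 5.2.** *Let $1\le u\le k-1$ and $Y\ge1$. With probability at least $1-Y^u/n^2$, there is never a heavy closed set of at most $u$ elements, all of rank at most $Y$.*

PROOF. Suppose such a set $U$ exists at some time. Move $U$ to the top, preserving the order inside $U$ and the order outside $U$. Since $U$ is closed, the answers up to that time are unchanged. Since $U$ is heavy, the new run is not certified.

The old order is determined by the new order and the set of old ranks of $U$. That set has at most $Y^u$ possibilities. Now apply Lemma 5.1. □

Taking $u=1$ and $Y=n$ shows that some unbeaten element reaches $G+1$ wins with probability at most $1/n$. We *truncate* the run if this happens.

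### 5.2 How Large Elements Are Discovered

Fix a real number $\mu$ with $100\ln\ell\le\mu\le\ell/16$, and put

$$K=e^\mu,\qquad h=\ell-\mu,\qquad D=\left\lfloor\frac{\ell}{16\mu}\ln\frac{\mu}{2\ln\ell}\right\rfloor.$$

Then

$$1\le\frac{\ell}{32\mu}\ln\frac{\mu}{2\ln\ell}\le D\le\ell.\tag{3}$$

Give the elements independent exponential values with mean 1. An element is *high* if its value is at least $h$, so the expected number of high elements is $K$. The *capped value* of an element with value $v$ is $\min(v,h)$.

**Exposure.** For the analysis, every element starts *hidden* and may become permanently *exposed*. A question exposes its loser. It also exposes its winner if any of the following holds:

- the loser is high;
- the question is wasted;
- this is the winner's $D$-th win.

A high element *enters* when it is exposed. List the entrants as $z_1,z_2,\dots$ in order of entry, breaking ties by input position.

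**Generating the input.** Two high elements are compared only when both have entered or are entering. We can therefore draw the capped values first and decide the order of the high elements as the run proceeds. Take independent $r_1,r_2,\dots$, with $r_j$ uniform on $\{1,\dots,j\}$. When $z_j$ enters, make it the $r_j$-th largest of $z_1,\dots,z_j$. After the run, insert any remaining high elements in the same way, by input position.

For fixed capped values, this is a bijection between the sequences used and the orders of the high elements. It therefore produces a uniformly random order.

**Kinds of entrants.** An element is *open* at a question if, just before it, the element is unbeaten, or is high and has taken part in at most $G$ questions. Because of truncation, an element is open at no more than $G+1$ of its questions.

Consider the question at which $z_j$ enters. We call $z_j$ *lucky* if its opponent is high and open. We call it *slow* if its opponent is not high and this is its $D$-th win.

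**LEMMA 5.3.** *For every fixed sequence $(r_i)$ and every $j\ge1$, the expected number of lucky elements among the first $j$ entrants is at most $j/\ell$.*

PROOF. Stop the run after the question that produces the $j$-th entrant, if it has not ended earlier. There are then at most $j+1\le2j$ entrants.

The *history* consists of the answers so far, the set of exposed elements, and their capped values. The *level* of a hidden element is the largest value it has beaten, or 0 if it has no wins. Levels are less than $h$ and are determined by the history.

The only constraint that the history places on the hidden values is that each exceeds its level. Given the history, they are therefore independent, and each is its level plus an exponential variable with mean 1. In particular, a hidden element of level $\sigma$ is high with probability $e^{\sigma-h}$, and has value at least $b$ with probability at most $e^{\sigma-b}$.

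Let $H=\lfloor h\rfloor$. For an integer $1\le i\le H$, a high element *reaches* $i$ if, while hidden, it is compared with an open element of value at least $i$. By convention every high element reaches 0. Let $A_i\le K$ be the expected number of high elements that reach $i$.

All past opponents of a hidden element were unbeaten when it met them. So a hidden high element of level at least $i$ has reached $i$. Every lucky entrant reaches $H$, and it suffices to prove that $A_H\le j/\ell$.

*Step 1: counting skips.* For integers $0\le a<b\le H$, a high element *skips* $[a,b]$ if, while hidden and of level at most $a$, it is compared with an open element of value at least $b$. Let $N(a,b)$ be the expected number of such skips. We claim that

$$N(a,b)\le2eD\sum_{i=0}^aA_i\,e^{i-b}+4j(G+1)\,e^{a-b}.\tag{4}$$

First consider a question between hidden elements of levels $\sigma\le\sigma'$. A skip requires $\sigma\le a$, and each of the two elements skips with conditional probability at most $e^{\sigma+\sigma'-h-b}$. So the question contributes at most
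$$2\,e^{\sigma'-h}\,e^{\min(\sigma',a)-b}.$$
The factor $e^{\sigma'-h}$ is the probability that the second element is high. We may therefore charge $2e^{\min(\sigma',a)-b}$ to that element when it is high. It has then reached $i=\lfloor\min(\sigma',a)\rfloor$, and the charge is at most $2e^{i+1-b}$. An element starts at most $D$ questions while hidden. This gives the first term of (4).

Next consider a question between a hidden element and an exposed open element of value at least $b$. It produces a skip with conditional probability at most $e^{a-h}$. The exposed element is either an entrant, or was exposed on beating an element that is not high.

At an exposure of the second kind, reveal the loser's value before the winner's. Between these two steps, the winner's value is its updated level plus an exponential variable. It is therefore at most $e^{h-b}$ times as likely to have value at least $b$ as to be high, and if it is high it enters. The expected number of possible exposed opponents is thus at most $2j+2je^{h-b}\le4je^{h-b}$. Each is open at no more than $G+1$ questions. This gives the second term of (4).

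*Step 2: choosing a reference level.* Suppose that $A_H>j/\ell$. Put $\eta=8\mu/\ell\le1/2$, and let $q\in\{0,\dots,H\}$ maximize $A_qe^{\eta q}$. Then $A_q\ge A_H>j/\ell$.

Moreover $Ke^{\eta q}\ge e^{\eta H}/\ell$, so $\eta(H-q)\le\mu+\ln\ell\le2\mu$. Hence $q\ge H-\ell/4\ge\ell/2$.

For $i\le q$ we have $A_i\le A_qe^{\eta(q-i)}$. Substitute this and $j<\ell A_q$ into (4), sum the geometric series, and use $D\le\ell$ and $G\le\ell^2$. For $a<b\le q$ we obtain

$$N(a,b)\le\ell^4A_q\,e^{\eta(q-a)-(b-a)}.\tag{5}$$

*Step 3: some interval must be skipped.* Put $u_0=0$ and $u_{t+1}=\lceil(1+2\eta)u_t+12\ln\ell\rceil$. By the definition of $D$,
$$u_D\le\frac{13\ln\ell}{2\eta}\,e^{2\eta D}\le\frac{13\,\ell\ln\ell}{16\mu}\cdot\frac{\mu}{2\ln\ell}<\frac\ell2\le q.$$
So the $D$ intervals $I_t=[q-u_{t+1},\,q-u_t]$, for $0\le t<D$, lie in $[0,q]$ and have disjoint interiors. Since $(1-\eta)u_{t+1}\ge u_t+6\ln\ell$, inequality (5) bounds the expected number of skips of each $I_t$ by $A_q/\ell^2$.

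A high element that reaches $q$ does so within its first $D$ questions, all of them against open elements. Before that happens, its level takes at most $D-1$ positive values. Some $I_t$ has none of these values in its interior, and the element skips that interval. It follows that $A_q\le DA_q/\ell^2<A_q$, a contradiction. □

### 5.3 Forcing Wasted Questions

We now bias the sequence $(r_j)$ so that new entrants are unusually likely to be among the best so far. Keep $\mu\ge100\ln\ell$. Choose an integer $1\le m\le k/2$ and a real number $\lambda\ge1$ such that

$$\text{(a) }\ m\mu\le\ell/16,\qquad\text{(b) }\ mD\ge20G,\qquad\text{(c) }\ \lambda m\mu\ln\lambda\le\ell/4.$$

Put $J=\lfloor\sqrt K\rfloor$ and $p_j=\min(1,\lambda m/j)$. In the *biased distribution*, the capped values have their original law, and the $r_j$ remain independent of them and of each other. For $j\le J$, the event $r_j\le m$ has probability $p_j$, and $r_j$ is uniform conditional on this event and on its complement. Later $r_j$ are unchanged. When $\lambda=1$ this is the original distribution.

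**LEMMA 5.4.** *Assume (a)–(c). Under the biased distribution, with probability $1-o(1)$, the run is certified and at least $\lambda m\mu/8$ elements of rank at most $2K$ each win a wasted question. If $\lambda=1$, these elements can also be required to have rank greater than $2K^{1/3}$. The $o(1)$ term is uniform in the parameters as $n\to\infty$.*

PROOF. Call an index $j\le J$, and its entrant, a *record* if $r_j\le m$ and a *near-record* if $r_j\le2m-1$. Let $R$ and $R'$ count these indices, and put $S=\mathbb E R=\sum_{j\le J}p_j$.

The probabilities $\Pr[r_j=i]$ are non-increasing in $i$, so $\mathbb ER'\le2S$. Conditions (a) and (c) give $\lambda m\le\ell^2$. Estimating the harmonic sum then gives
$$m\le\lambda m\mu/4\le S\le\lambda m\mu.$$

Call a run *regular* if it is certified, is not truncated, and never has a heavy closed set of at most $2m-1$ elements of rank at most $2K$. Each of the following holds with probability $1-o(1)$ under the biased distribution.

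1. *There are between $K/2$ and $2K$ high elements, $0.8S\le R\le2S$, and $R'\le3S$.* This follows from Chebyshev's inequality.

2. *The run is regular.* By (a), $(2K)^{2m-1}\le n$. Under the original distribution, Lemmas 5.1 and 5.2 therefore bound the probability of an irregular run by $3/n$. When $R\le2S$, the ratio of biased to original probability is at most $\lambda^R\le\lambda^{2S}\le\sqrt n$, by (c).

3. *At most $S/10$ records are lucky.* Whether the $j$-th entrant exists and is lucky does not depend on $r_j,r_{j+1},\dots$. So the expected number of lucky records is $\sum_{j\le J}p_j\Pr[z_j\text{ is lucky}]$. The $p_j$ are non-increasing, so Lemma 5.3 and summation by parts bound this by $S/\ell$. Now use Markov's inequality.

Assume all three. Every high element of rank greater than $k$ has lost, so there are at least $K/2-k\ge J$ entrants.

*Few records are slow.* Split the near-records into consecutive batches of $m$, the last possibly shorter. In a batch that has a slow record, consider the moment just after the last such record enters.

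Each record of the batch so far entered among the $m$ largest entrants. While it remains among the $2m-1$ largest, only a near-record can overtake it, and at most $m-1$ near-records have entered since. So all these records belong to the set $U$ of the $2m-1$ largest entrants, or of all entrants if there are fewer.

The set $U$ is closed, because an element that beats an entrant is a larger entrant. By regularity $U$ is not heavy. Each slow entrant has $D$ wins, so the batch has at most $G/D$ slow records. By (b), the total number of slow records is at most
$$\frac GD\left(\frac{R'}m+1\right)\le\frac{R'+m}{20}\le\frac S5.$$

*The other records win wasted questions.* At least $0.8S-0.1S-0.2S\ge\lambda m\mu/8$ records are neither lucky nor slow. Let $z$ be one of them, and let $y$ be its opponent on entry.

If $y$ is not high, the exposure rule shows that $z$ wins a wasted question.

If $y$ is high, it is not open. So it has already lost, and it has taken part in more than $G$ questions. Just before $z$ enters, take $y$ together with all elements joined to it from above by a chain of wins. This is a heavy closed set of earlier entrants. By regularity it has at least $2m$ members, all at least as large as $y$. Since $z$ is a record, $z>y$, and again $z$ wins a wasted question.

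Finally let $\lambda=1$. Given the capped values, the final rank of each $z_j$ is uniform over the ranks of the high elements. If there are at least $K/2$ high elements, then one of $z_1,\dots,z_J$ has rank at most $2K^{1/3}$ with probability at most $4JK^{-2/3}=o(1)$. □

### 5.4 Proof of Proposition 5.1

Suppose $m$ and $\mu$ satisfy (a) and (b). Put $y=\ell/(4m\mu)\ge4$ and $\lambda=y/\ln y$. Then (c) holds. A certified run has at most $G$ wasted questions, so Lemma 5.4 gives $G\ge\ell/(32\ln y)$. Thus, for $1\le m\le k/2$ and $\mu\ge100\ln\ell$, condition (a) alone implies

$$G\ge\min\left\{\frac{mD}{20},\ \frac{\ell}{32\ln(\ell/(4m\mu))}\right\}.\tag{6}$$

Let $B_0$ be a sufficiently large absolute constant.

**Small $k$.** If $k\le\ell^{1/4}$, take $m=1$ and $\mu=100\ln\ell$. By (3) and (6),
$$G=\Omega(\ell/\ln\ell)=\Omega(\Psi(k,\ell)).$$

**Intermediate $k$.** If $\ell^{1/4}<k\le2B_0\kappa$, take $m=\lfloor\min(k,\kappa)/4\rfloor$ and $\mu=m\ln\ell$. Then (a) holds, and (3) gives $mD\ge\ell/160$. Also $\ell/(4m\mu)=\kappa^2/(4m^2)$. By (6),
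$$G=\Omega\left(\frac{\ell}{\ln(2+\kappa/k)}\right)=\Omega(\Psi(k,\ell)).$$

**Large $k$.** If $k>2B_0\kappa$, put $B=\min(k/2,\ell^{3/4})/\kappa\ge B_0$. Since $k\le\ell^2$, we have $\Psi(k,\ell)=O(\ell\ln B)$. We may therefore assume $G\le\ell\ln B$.

For each power $m$ of 3 in $[\kappa\sqrt B,\kappa B]$, take $\mu=\ell/(16m)$ and $\lambda=1$. Conditions (a) and (c) hold. Since $\mu\ge\ell^{1/4}/16$, inequality (3) gives
$$mD\ge\frac{m^2\ln\ell}{10}\ge\frac{B\ell}{10}\ge20G,$$
so (b) holds as well.

By Lemma 5.4, with probability $1-o(1)$ the run is certified and at least $\ell/128$ wasted questions have winners with ranks in $(2e^{\mu/3},2e^\mu]$. These ranges are disjoint for different $m$, and there are $\Omega(\ln B)$ of them. All the probabilities refer to the same uniformly random order. Taking the expectation of the number of wasted questions on certified runs gives $G=\Omega(\ell\ln B)$. □

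## 6. CONCLUSIONS

For correct answers, we have determined up to constant factors how far the $O(k^2/\delta)$ overhead of [4] can be reduced, for all $k\ge2$ and all sufficiently small $\delta$.

The same bounds hold for finding $x_k$ alone. It can be extracted from the top $k$ with $k-1$ questions. In the other direction, our lower bounds use the output only through the moves in Lemma 5.1 and Appendix A.1, and those moves also change $x_k$.

Two questions remain. Our lower bound applies to the variable error model, but our algorithms do not tolerate mistakes, and we have not determined which error functions allow the same overhead. We also do not know the leading constant in $g(2,\delta)=\Theta(L/\ln L)$.

## APPENDIX

## A. OMITTED PROOFS

### A.1 Proof of Proposition 5.2

Let $n=2k$ and $\delta=10^{-3}$. Fix a deterministic algorithm with error at most $\delta$ on a uniformly random order.

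An element of rank greater than $k$ is *covered* by a loss to an element of rank at least $k$. An element of rank at most $k$ is covered by a win over an element of rank at most $k+1$.

An uncovered element can be moved to rank $k$ in the first case, or to rank $k+1$ in the second, without changing the run. As in Lemma 5.1, for each $r$ the probability that the output is correct and $x_r$ is uncovered is at most $\delta$. So the expected number of uncovered elements is at most $2\delta n$.

Only a question between $x_k$ and $x_{k+1}$ covers two elements. The expected number of questions that cover an element is therefore at least $n-2\delta n-1$.

A question *straddles* if it compares a rank less than $k$ with a rank greater than $k+1$. It then covers nothing. Call a question *opening* if it involves an element not previously compared. Designate one such element as *new*, and call the other participant *old*. If neither has been compared before, regard the old one as touched first.

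Let $1\le t\le\lfloor k/8\rfloor$. If there is no $t$-th opening question, at least $7n/8$ elements are untouched and hence uncovered. By Markov's inequality this has probability at most $1/4$.

The ranks of the elements, in the order they are first touched, are drawn uniformly without replacement. So the first $2t$ touched elements include $x_k$ or $x_{k+1}$ with probability at most $4t/n\le1/4$.

With probability at least $1/2$, then, the $t$-th opening question exists and its old element is neither $x_k$ nor $x_{k+1}$. Given the ranks of all elements touched before the new one, the question then straddles with probability at least $(k-1-k/4)/(2k)\ge1/4$.

The expected number of questions is thus at least
$$2k-4\delta k-1+\tfrac18\lfloor k/8\rfloor\ \ge\ 2k+k/100-2.\qquad\square$$

### A.2 Proof of Corollary 1

The upper bound is Theorem 1. For the lower bound, we first show that for $k\le n'\le n$ and $n\delta<1$,

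$$Q(n',k,n\delta)-n'\le Q(n,k,\delta)-n.\tag{7}$$

Given $n'$ elements, add $n-n'$ dummy elements below all of them, shuffle, and simulate an optimal algorithm for $n$ elements. Questions that involve a dummy need not be asked. By Lemma 5.1, with probability at least $1-n\delta$ the output is correct and every dummy loses. In that case at most $Q(n,k,\delta)-(n-n')$ questions are asked. Stopping at this budget proves (7).

Now let $\delta=n^{-a}$ with $n$ large. Taking $n'=2k$ in (7) and applying Proposition 5.2 gives
$$Q(n,k,\delta)-n\ge k/100-2.$$

Next take $n'=\lfloor n^{\min(1,(a-1)/3)}\rfloor$, so that $n\delta\le(n')^{-3}$ and $\ln n'=\Theta(\ln n)$. If $k>\ln^2n'$, then $\Psi(k,\ln n)=O(k)$ and the first bound suffices. Otherwise (7) and Proposition 5.1 give
$$Q(n,k,\delta)-n\ge\Omega(\Psi(k,\ln n))-k.$$
Combining the two bounds as in the proof of Theorem 2 completes the proof. □
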